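# A Complexity Dichotomy for Nested Pairs Genome Scaffolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nested Pairs Scaffolding Problem asks for an order and an orientation of contigs that maximise a count of nested and contiguous inverted pairs. Epain and Andonov proved it NP-hard. We classify its complexity on every class of link graphs closed under topological minors. Let $N$ be the total number of contig copies, which bounds the objective; multiplicities are given in unary. If the class has bounded treewidth, the problem is solvable exactly in polynomial time. Otherwise, for every $\varepsilon>0$, it is NP-hard to distinguish optimum $0$ from optimum at least $N-N^{\varepsilon}$. This gap already holds on planar graphs of maximum degree three with multiplicities at most two. The algorithm rests on an integer program whose number of variables and constraints does not depend on the multiplicities.

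**Keywords:** Genome scaffolding · Inverted repeat · Inapproximability · Planar graph · Treewidth · Integer programming

## 1 Introduction

An assembler first turns sequencing reads into *contigs*. Scaffolding then decides in which order, and on which strand, these contigs lie. A chloroplast genome is usually circular and carries two reverse-complementary copies of a long region. Epain and Andonov [6] built the *Nested Pairs Scaffolding Problem* (NPSP) on this fact and showed it NP-hard by a reduction from the longest path problem. Their later article [7] establishes NP-completeness of the decision version. To our knowledge, no stronger result has been published.

Their reduction passes on the difficulty of longest paths, which are hard to approximate in general digraphs [2]. In the instances it produces, however, any path with an inner vertex gives a solution of positive value. It therefore does not exclude approximation altogether, and it does not tell which sparse instances are tractable.

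We settle both questions for graph classes closed under topological minors. When the treewidth is unbounded, finding even one inverted pair is NP-hard, under the promise that some scaffold puts almost all contig copies into one inverted repeat. When the treewidth is $\tau$, an optimum is found in time $N^{O(\tau^2)}$, where $N$ is the number of contig copies. The dependence of the exponent on $\tau$ cannot be removed unless FPT = W[1].

The reduction adapts the switch idea of Fortune, Hopcroft and Wyllie [9]. The new step is to realise it in a planar graph of degree three without creating any inverted pair. The layout is inspired by Pilz [12]. The algorithm uses the description of context-free derivations by rule counts [8,14], together with summaries local to a tree decomposition, as in Dyck reachability [4]. Treewidth algorithms were known for a scaffolding model without nested pairs [15] and for connected flows [11].

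## 2 Problem Description

### 2.1 Definitions and Notations

**Contigs and Links** Each contig $c\in\mathcal C$ has a multiplicity $c_{mult}\ge1$ and two orientations, $c$ and $\bar c$. The seed $s$ has multiplicity one. Put $n=|\mathcal C|$ and $N=\sum_c c_{mult}$. The graph used in [6] has a vertex for each oriented copy, so multiplicities are counted in unary.

A link between oriented contigs is written $x\to y$. It always comes with its reverse $\bar y\to\bar x$, and the two count as one link. The *link graph* $H$ is the simple undirected graph on $\mathcal C$ in which linked contigs are adjacent.

**Scaffolds** A *walk* $Z$ is a sequence of oriented contigs in which consecutive letters are linked. Its reverse $\overline Z$, obtained by reversing the order and all orientations, is also a walk. A sequence is *admissible* if each contig $c$ occurs in it at most $c_{mult}$ times, counting both orientations. A *scaffold* is a walk $s\,x_1\cdots x_\ell\,s$ such that $x_1\cdots x_\ell$ is admissible and avoids the seed.

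**Objective Function** A *pair* consists of positions $i<j$ with $x_j=\bar x_i$. A *pairing* $M$ is a set of disjoint pairs containing no $(i,j)$ and $(i',j')$ with $i<i'<j<j'$. Its score is
$$|M|+\bigl|\{(i,j)\in M:(i+1,j-1)\in M\}\bigr|.$$
NPSP asks for a scaffold and a pairing of maximum score, denoted by OPT. Clearly $\mathrm{OPT}<N$.

This is the problem of [6] with the numbers of the copies omitted. Pairs are its inverted fragments, and the second term counts adjacent inverted fragments. Copies are interchangeable, so the numbering is recovered by giving the pairs of each contig the occurrences $(0,1),(2,3),\dots$, with the even number on the forward copy.

### 2.2 Modelling Scaffolds as Derivations: An Integer Programming Formulation

Fix a tree decomposition $T$ of $H$, of width at most $\tau$ (where $\tau\geq 1$) and with at most $n$ nodes. Oriented contigs are *close* if their contigs lie in a common bag.

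**Grammar** There is a nonterminal $[\alpha,\beta]$ for all close $\alpha,\beta$, and a nonterminal $\langle\gamma\rangle$ for each non-seed oriented contig $\gamma$. The start symbol is $S=[s,s]$. In the rules below, $\gamma$ and $\delta$ are non-seed.

| | Rule | Condition | Weight |
|---|---|---|---|
| R1 | $[\alpha,\beta]\Rightarrow$ empty word | $\alpha\to\beta$ | 0 |
| R2 | $[\alpha,\beta]\Rightarrow[\alpha,\gamma]\,\gamma\,[\gamma,\beta]$ | $\alpha,\beta,\gamma$ close | 0 |
| R3 | $[\alpha,\beta]\Rightarrow[\alpha,\gamma]\,\gamma\,\langle\gamma\rangle\,\bar\gamma\,[\bar\gamma,\beta]$ | $\alpha,\beta,\gamma$ close | 1 |
| R4 | $\langle\gamma\rangle\Rightarrow[\gamma,\bar\gamma]$ | none | 0 |
| R5 | $\langle\gamma\rangle\Rightarrow\delta\,\langle\delta\rangle\,\bar\delta$ | $\gamma\to\delta$ | 2 |

There are $O(\tau^3n)$ rules. The next lemma shows that confining each rule to one bag loses nothing.

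**Lemma 1.** *The admissible words $X$ derived from $S$ are exactly those for which $sXs$ is a scaffold. The maximum weight of a derivation of such a word is OPT.*

*Proof.* By induction, if $[\alpha,\beta]$ derives $X$ then $\alpha X\beta$ is a walk, and if $\langle\gamma\rangle$ derives $X$ then $\gamma X\bar\gamma$ is a walk. Pair the two letters created by each use of R3 or R5. These pairs do not cross, and a pair created by R5 lies immediately inside the pair that introduced its left side. Hence the score is at least the weight.

Conversely, take a scaffold $x_0\cdots x_{\ell+1}$ with a pairing $M$. Call $(i,j)$ *closed* if every paired position strictly between $i$ and $j$ has its partner there too. Let $g(i,j)$ be the score of the pairs strictly between $i$ and $j$. We prove two claims by induction on $j-i$.

(a) If $(i,j)$ is closed and $x_i,x_j$ are close, then $[x_i,x_j]$ derives $x_{i+1}\cdots x_{j-1}$ with weight $g(i,j)$.

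(b) If $(i,j)\in M$, then $\langle x_i\rangle$ derives this word with weight $g(i,j)$, plus one if $(i+1,j-1)\in M$.

For (a), use R1 when $j=i+1$. Otherwise cut the word into blocks, each being an unpaired letter or an outermost pair with everything it encloses. Let $c_1,\dots,c_r$ be the contigs of these letters and pairs. Let $c_0$ and $c_{r+1}$ be those of $x_i$ and $x_j$. Consecutive contigs in this list are equal or adjacent in $H$.

Write $T_c$ for the subtree of bags containing $c$. Then $T_{c_0}$, $T_{c_{r+1}}$ and $T_{c_1}\cup\dots\cup T_{c_r}$ are pairwise intersecting subtrees. By the Helly property they share a node. So some bag contains $c_0$, $c_{r+1}$ and the contig of one block. Apply R2 or R3 to that block and use the induction hypothesis on the remaining parts.

For (b), use R5 and induction if $(i+1,j-1)\in M$. Otherwise use R4 and (a). Finally, apply (a) to $(0,\ell+1)$. $\square$

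Suppose a derivation of an admissible word uses $n_i$ rules of type R$i$. Counting nonterminals gives $n_4=n_3$ and $n_1=1+n_2+2n_3$. Counting letters gives $n_2+2n_3+2n_5<N$. The derivation therefore has at most $2N$ steps.

**Variables and Constraints** For each rule $\rho$, a variable $n_\rho$ counts its uses. For each nonterminal $A$ on the right side of $\rho$, there is a flow variable $\varphi_{\rho,A}$. All variables range over $\{0,\dots,2N\}$.

Let $R(A)$ be the set of rules with left side $A$. Let $\mathrm{occ}(\cdot,\rho)$ count occurrences on the right side of $\rho$, in both orientations for a contig. We maximise $\sum_\rho \mathrm{weight}(\rho)\,n_\rho$ subject to

$$\forall A:\quad \sum_{\rho\in R(A)}n_\rho=\mathbf 1_{A=S}+\sum_\rho \mathrm{occ}(A,\rho)\,n_\rho \tag{1}$$

$$\forall c:\quad \sum_\rho \mathrm{occ}(c,\rho)\,n_\rho\le c_{mult} \tag{2}$$

$$\forall A\ne S:\quad \sum_\rho\varphi_{\rho,A}-\sum_{\rho\in R(A)}\sum_B\varphi_{\rho,B}=\sum_{\rho\in R(A)}n_\rho \tag{3}$$

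$$\forall \rho,A:\quad \varphi_{\rho,A}\le 2N\,n_\rho. \tag{4}$$

**Proposition 1.** *This program has $O(\tau^3n)$ variables and constraints. It is feasible exactly when a scaffold exists, and its optimum is then OPT.*

*Proof.* By Lemma 1, it suffices to show that the feasible vectors $(n_\rho)$ are the rule counts of derivations of admissible words. This is the criterion of [8,14], and we include the argument.

A derivation of an admissible word satisfies (1) and (2). Choose an arborescence rooted at $S$ that reaches the used nonterminals through used rules. Send to each $A\neq S$ one unit of flow per expansion of $A$. This satisfies (3) and (4).

Conversely, take a feasible solution. By (4), no flow enters the set of nonterminals that are unreachable from $S$ through rules of positive count. Summing (3) over this set shows that none of them has a rule of positive count.

We now build a derivation, decreasing $n_\rho$ whenever $\rho$ is applied. We maintain two properties:

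- Equation (1) holds with $\mathbf 1_{A=S}$ replaced by the number of pending copies of $A$.
- Every nonterminal with a remaining rule is reachable, through remaining rules, from a pending nonterminal.

Every rule application preserves the first property, which also gives each pending $A$ a remaining rule. Choose a pending $A$. If it lies on a cycle of remaining rules, apply the first rule of a shortest such cycle. Then $A$ stays reachable.

Otherwise apply any remaining rule of $A$. If $A$ still has a remaining rule, then it is still pending or occurs in a remaining rule of some $B$. In the latter case $B$ was reachable without passing through $A$, since $A$ was on no cycle. So $A$ again stays reachable.

Any path that left $A$ can now be resumed from $A$ or from the newly pending right side. Hence the second property is preserved. When nothing is pending, it shows that no rule remains. The derived word is admissible by (2). $\square$

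## 3 Complexity Analysis

A *topological minor* of $G$ is a graph some subdivision of which is a subgraph of $G$. Every minor-closed class is closed under topological minors, as is the class of graphs with a given degree bound.

**Theorem 1.** *Let $\mathcal H$ be a class of graphs closed under topological minors. Consider NPSP with unary multiplicities and link graph in $\mathcal H$.*

1. *If $\mathcal H$ has bounded treewidth, the problem is solvable in polynomial time.*
2. *Otherwise, for every fixed $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge N-N^\varepsilon$. This holds even when a scaffold is supplied and all multiplicities are at most two.*

In the second case no polynomial-time algorithm achieves any finite approximation ratio, or an additive error below $N-N^\varepsilon$, unless P = NP. The theorem follows from two propositions.

**Proposition 2.** *The hardness statement of Theorem 1(2) holds for planar link graphs of maximum degree three.*

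**Proposition 3.** *NPSP is solvable in time $N^{O(\tau^2)}$ when the link graph has treewidth at most $\tau$, where $\tau\ge1$.*

*Proof of Theorem 1.* Part 1 follows from Proposition 3. For part 2, each planar graph is a minor of every graph of sufficiently large treewidth [13]. A minor of maximum degree at most three is also a topological minor [5, Section 1.7]. Thus $\mathcal H$ contains all planar graphs of maximum degree three, and Proposition 2 applies. $\square$

Both numerical bounds in Proposition 2 are best possible unless P = NP. Graphs of maximum degree two have treewidth at most two, and no pair exists when all multiplicities equal one.

The rest of this section proves Proposition 2. We build a chain of gadgets. Each gadget has entry contigs $a,b$ and exit contigs $a',b'$, and its exits are the entries of the next gadget. Links from neighbouring gadgets only enter $a,b$ or leave $a',b'$. Multiplicities equal one unless stated otherwise. The degree is reduced to three at the end.

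### 3.1 Switches

Besides its entries and exits, a *switch* has contigs $p,q,e,f,m,u_\pm,v_\pm,w_\pm$, and three contigs $z,y_+,y_-$ of multiplicity two. Its links are those of the four *tracks*
$$
\begin{aligned}
A^+&=a\,p\,e\,u_+\,y_+\,m\,b', &\qquad B^+&=b\,q\,f\,\bar y_+\,\bar v_+\,\bar w_+\,a',\\
A^-&=a\,z\,\bar q\,u_-\,y_-\,m\,a', & B^-&=b\,\bar z\,\bar p\,\bar e\,\bar f\,\bar y_-\,\bar v_-\,\bar w_-\,b',
\end{aligned}
$$
and of the two *wires* $W^\pm=u_\pm v_\pm w_\pm$. Each wire will receive two outside links, one entering $u_\pm$ and one leaving $w_\pm$.

**Drawing** Draw the tracks and wires as curves running from left to right, in the orders given by Table 1. At $u_\pm$ two neighbouring curves touch. At every other listed contig two neighbouring curves cross. Placing the contigs at these points gives a plane drawing. Both outside links of $W^+$ can leave through the top, and both outside links of $W^-$ through the bottom.

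**Table 1.** Plane drawing of a switch.

| Just after | Curves from top to bottom |
|---|---|
| $a,\ b$ | $W^+\ A^+\ A^-\ B^-\ B^+\ W^-$ |
| $z$ | $W^+\ A^+\ B^-\ A^-\ B^+\ W^-$ |
| $p,\ q$ | $W^+\ B^-\ A^+\ B^+\ A^-\ W^-$ |
| $e$ | $W^+\ A^+\ B^-\ B^+\ A^-\ W^-$ |
| $f$, then $u_\pm$ | $W^+\ A^+\ B^+\ B^-\ A^-\ W^-$ |
| $y_\pm$ | $W^+\ B^+\ A^+\ A^-\ B^-\ W^-$ |
| $v_\pm$ | $B^+\ W^+\ A^+\ A^-\ W^-\ B^-$ |
| $w_\pm$ | $W^+\ B^+\ A^+\ A^-\ B^-\ W^-$ |
| $m$ | $W^+\ B^+\ A^-\ A^+\ B^-\ W^-$ |

Table 2 lists the neighbours needed below. It includes the reverse links, and the outside links do not affect it.

**Table 2.** Successors and predecessors in a switch.

| Letter | Successors | Letter | Predecessors |
|---|---|---|---|
| $a$ | $p,\ z$ | $\bar b$ | $\bar q,\ z$ |
| $z$ | $\bar q,\ \bar b$ | $z$ | $a,\ p$ |
| $p$ | $e,\ z$ | $p$ | $a,\ e$ |
| $e$ | $u_+,\ p$ | $e$ | $p,\ f$ |
| $\bar q$ | $u_-,\ \bar b$ | $\bar q$ | $\bar f,\ z$ |
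| $u_\pm$ | $y_\pm,\ v_\pm$ | $\bar f$ | $y_+,\ \bar e$ |
| $y_+$ | $m,\ \bar f$ | $f$ | $y_-,\ q$ |
| $y_-$ | $m,\ f$ | $y_\pm$ | $u_\pm,\ v_\pm$ |
| $m$ | $a',\ b'$ | $v_\pm$ | $u_\pm,\ w_\pm$ |
| | | $w_+$ | $v_+,\ \bar a'$ |
| | | $w_-$ | $v_-,\ \bar b'$ |

**Lemma 2.** *Let $Z$ be an admissible walk from $a$ to $\bar b$ that contains a pair. For some sign $\sigma$, it has the prefix $A^\sigma$ and the suffix $\overline{B^\sigma}$. These do not overlap, and every pair lies between them.*

*Proof.* If a prefix and a suffix share a contig of multiplicity one, they overlap there and determine $Z$.

The walk $az\bar b$ has no pair. Hence $Z$ begins with $ap$ or $az\bar q$, and ends with $\bar q\bar b$ or $pz\bar b$. Two of the four combinations force $Z=apz\bar b$ or $Z=az\bar q\bar b$, which have no pair. Two cases remain.

*Case $+$: $Z=ap\cdots\bar q\bar b$.* If $z$ follows $p$ or precedes $\bar q$, then $Z=apz\bar q\bar b$, which has no pair. So $e$ follows $p$, and $\bar f$ precedes $\bar q$. Since $p$ and $e$ cannot be used again,
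$$Z=a\,p\,e\,u_+\cdots y_+\,\bar f\,\bar q\,\bar b.$$

*Case $-$: $Z=az\bar q\cdots pz\bar b$.* Here $\bar b$ does not follow $\bar q$, and $a$ does not precede $p$. Since $p$ and $q$ cannot be used again,
$$Z=a\,z\,\bar q\,u_-\cdots y_-\,f\,e\,p\,z\,\bar b.$$

In either case let $\sigma$ be its sign, and omit this subscript. Suppose the displayed $y$ is preceded by $u$ or by $uv$. Then the dots stand for nothing or for $v$, and $Z$ has no pair. Thus this $y$ is preceded by $wv$. The letter before $w$ cannot be $v$, which completes the suffix $\overline{B^\sigma}$.

As $v$ is preceded by $w$, the letter after $u$ is another occurrence of $y$. The only copy of the contig $f$ follows the displayed $y$, so this other occurrence is followed by $m$. Next comes the exit contig that the suffix does not use. This completes the prefix $A^\sigma$.

The last contig of the prefix is absent from the suffix, so the two do not overlap. Every contig they use is exhausted by them and appears in only one orientation. None of their letters can belong to a pair. $\square$

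We call $\sigma$ the *state* of the switch. The wire $W^{\sigma}$ is then used up, and the wire $W^{-\sigma}$ is *free*.

### 3.2 Testers

**Modules** A module represents a formula built with $\wedge$ and $\vee$ from distinct wires, where a wire is true when it is free. Each module $F$ has a first letter $\mathrm{in}(F)$ and a last letter $\mathrm{out}(F)$.

- A wire is a module, read either as $uvw$ or as $\bar w\bar v\bar u$.
- For $F_1\wedge F_2$, add the link $\mathrm{out}(F_1)\to\mathrm{in}(F_2)$. The first and last letters are $\mathrm{in}(F_1)$ and $\mathrm{out}(F_2)$.
- For $F_1\vee F_2$, add contigs $g,k,o$ and the links
$$g\to\mathrm{in}(F_1),\quad \mathrm{out}(F_1)\to k\to o,\quad g\to\bar k\to\mathrm{in}(F_2),\quad \mathrm{out}(F_2)\to o.$$
The first and last letters are $g$ and $o$.

A module has a plane drawing with all its wires exposed, in order, on one side. For a disjunction, the two routes from $g$ to $o$ cross at $k$. The route through $F_1$ is on the exposed side before $k$, and the route through $F_2$ is on that side after $k$.

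If the formula is true, an immediate induction gives a walk from $\mathrm{in}(F)$ to $\mathrm{out}(F)$ that repeats no contig and uses only free wires.

**Tester Definition** A *tester* has entries $a,b$, exits $a',b'$ and a contig $m$, with links $a\to m$, $b\to m$, $m\to a'$ and $m\to b'$. It has a module on one side or on both:

- a module $F$ on the side of $a$ is attached by $a\to\mathrm{in}(F)$ and $\mathrm{out}(F)\to a'$;
- a module $F'$ on the side of $b$ is attached by $b\to\mathrm{in}(F')$ and $\mathrm{out}(F')\to b'$.

We draw $m$ in the middle, with the wires facing outwards. A tester is *satisfied* if at least one of its formulas is true.

**Chains** A *chain* is a sequence of switches followed by a sequence of testers, in which each wire is used by exactly one tester, once. At the first gadget, add $s\to a$ and $\bar b\to s$. At the last gadget, add a contig $t$, contigs $r_1,\dots,r_K$ of multiplicity two, and the links
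$$a'\to r_1,\qquad b'\to r_1,\qquad r_1\to r_2\to\dots\to r_K\to t\to\bar r_K .$$
The walk $s\,a\,z\,\bar b\,s$ in the first switch is always a scaffold.

**Lemma 3.** *If some choice of switch states satisfies all testers of a chain, then $\mathrm{OPT}\ge 2K-1$. Otherwise no scaffold contains a pair.*

*Proof.* Given satisfying states, build walks $P$ and $Q$ from the entries $a$ and $b$ of the first gadget. In a switch of state $\sigma$, they follow the two tracks $A^\sigma$ and $B^\sigma$. In a tester, one crosses a true module and the other passes through $m$ to the remaining exit. Then
$$s\,P\,r_1\cdots r_K\,t\,\bar r_K\cdots\bar r_1\,\overline Q\,s$$
is a scaffold. Pairing the contigs $r_i$ gives the score $2K-1$.

Conversely, let $sZs$ be a scaffold containing a pair. Apply Lemma 2 to the first switch. What remains of $Z$, with the two exits included, is a walk from $a'$ to $\bar b'$ or the reverse of one. It still contains a pair, so we can repeat the argument at each switch. This assigns a state to every switch. It leaves a walk $Z^*$ from the entry $a$ of the first tester to the reverse of its entry $b$.

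In a switch of state $\sigma$, the two tracks exhaust all contigs except the free wire, $y_{-\sigma}$ and possibly $z$. An occurrence of $y_{-\sigma}$ must be next to the contig $m$ or $f$ of that switch. An occurrence of $z$ must be next to its contig $q$ or $b$. None of these four contigs lies in $Z^*$. Hence the interior of $Z^*$ meets the switches only in free wires. The links from the last switch to its exits are also unavailable, because those exits are the two ends of $Z^*$.

Consequently $Z^*$ can enter or leave a module $F$ by only two links: the one into $\mathrm{in}(F)$ and the one out of $\mathrm{out}(F)$. A visit cannot enter and leave by the same link, since all contigs of a module have multiplicity one. Up to reversal, every visit therefore runs from $\mathrm{in}(F)$ to $\mathrm{out}(F)$.

We show by induction that a visited module is true. A visited wire is free. A visit to $F_1\wedge F_2$ meets both parts. A visit to $F_1\vee F_2$ starts, up to reversal, with $g$. It continues with $\mathrm{in}(F_1)$ or $\bar k$, and the successors of $\bar k$ are $\mathrm{in}(F_2)$ and $\overline{\mathrm{out}(F_1)}$. So it meets at least one part.

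Now consider the first tester. The walk $Z^*$ goes from $a$ to an exit, through $m$ or through a module. Its reverse does the same from $b$. They cannot both use $m$, or both reach the same exit, because that contig would occur in $Z^*$ in both orientations. So a module is visited and the tester is satisfied. The remaining walk, or its reverse, runs from $a'$ to $\bar b'$. The same argument applies to each later tester. $\square$

### 3.3 The Planar Reduction

*Proof of Proposition 2.* We reduce from Planar Monotone Rectilinear 3-SAT, which is NP-complete [1]. An instance is a formula whose clauses have at most three literals, all positive or all negative. It comes with a drawing without crossings in which:

- variables are disjoint segments of the horizontal axis;
- positive clauses are horizontal segments above the axis, and negative clauses are horizontal segments below it;
- each occurrence of a variable in a clause is a vertical segment joining them, called a *leg*.

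After eliminating pure literals, we may assume that every variable occurs with both signs. We may also place the clauses at even integer heights, linear in the size of the formula.

**Gadgets** Cut each leg into unit pieces, numbered $1,\dots,2d$ from the variable. Each piece will stand for one wire.

- At every point of odd height on a leg, put a switch. Its wires are the two pieces that meet there.
- At every inner point of even height on a leg, put a tester. Its modules are the two pieces that meet there.
- At each variable, put a tester. One module is the conjunction of the first pieces of its positive legs. The other is the corresponding conjunction for its negative legs.
- At each clause, put a tester whose only module is the disjunction of the last pieces of its legs.

**Planarity** Consider the horizontal rows of integer height in a rectangle that contains the drawing. Close the rectangle into a cylinder with an extra band. In this band, join the right end of row $j$ to the left end of row $j+2$ whenever both exist. These curves are parallel, so the odd rows and the even rows form two disjoint helices.

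Join the right ends of the two highest rows. We obtain a simple curve that visits first all switches and then all testers. It meets the legs only at gadgets. Form the chain along this curve, with the seed at its start and $r_1,\dots,r_K,t$ at its end.

The two outside links of each wire run side by side along its unit piece to its tester. There the wire is read in whichever direction avoids a twist. The link graph is now embedded in a cylinder, so it is planar.

**Correctness** Suppose the formula has a satisfying assignment. Make the odd pieces free on legs of false literals, and the even pieces free on legs of true literals. This selects one state for each switch and satisfies every tester.

Conversely, suppose some states satisfy every tester. If piece $1$ of a leg is free, then piece $2$ is not, so piece $3$ is free, and so on. In that case the last piece is not free.

Set a variable to false if the first pieces of all its positive legs are free, and to true otherwise. In the latter case its tester makes the first pieces of all its negative legs free. Thus the leg of a false literal never has a free last piece. Each clause tester therefore certifies a true literal.

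By Lemma 3, a satisfiable formula gives $\mathrm{OPT}\ge2K-1$, and an unsatisfiable one gives $\mathrm{OPT}=0$.

**Degree** Take $K\ge2$. Every contig $c$ with more than three links has exactly two links entering $c$ and two leaving it. The two entering links are consecutive around $c$ in the drawing. At a crossing, this holds because they belong to different curves. At $u_\pm$, at entries and exits, and at the middle contig of a tester, both come from the left of the gadget.

Replace each such $c$ by two contigs $c^1\to c^2$ of the same multiplicity. The entering links go to $c^1$ and the leaving links start from $c^2$. The graph stays planar and now has maximum degree three. Substituting $c^1c^2$ for $c$ and $\bar c^2\bar c^1$ for $\bar c$ is a bijection between scaffolds. It preserves the existence of a pair and leaves the contigs $r_i$ unchanged, so both conclusions above remain valid.

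**Gap** Write $N=N_0+2K$, where $N_0$ is polynomial in the size of the formula and independent of $K$. Choose $K=(N_0+1)^{\lceil1/\varepsilon\rceil}$. The construction takes polynomial time, and
$$2K-1=N-(N_0+1)\ge N-N^\varepsilon. \qquad\square$$

## 4 Algorithmic Results

### 4.1 Bounded treewidth

*Proof of Proposition 3.* A tree decomposition of width at most $2\tau+1$ can be computed in time $2^{O(\tau)}n$ [10]. Reduce it to at most $n$ nodes, root it, and build the program of Section 2.2. Assign each rule, with its at most four variables, to a node whose bag contains all the contigs named in the rule.

Each constraint (1), (2) or (3) belongs to a nonterminal or a contig, and so names at most two contigs. Call it *active* at the nodes whose bags contain those contigs. These nodes form a subtree, which includes the node of every variable in the constraint. At any node, $O(\tau^2)$ constraints are active. Each constraint (4) involves a single rule.

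Move all variables to the left sides. For a node $t$, consider the assignments to the variables at or below $t$ that satisfy (4) and every constraint active only strictly below $t$. For each vector of contributions to the constraints active at $t$, store the maximum weight of such an assignment. This information suffices, because no other constraint involves these variables. Each contribution has absolute value $N^{O(1)}$, so the table has $N^{O(\tau^2)}$ entries.

The table at $t$ is computed in three steps.

1. In each child table, check and then forget the constraints that are not active at $t$.
2. Merge the child tables one at a time, adding vectors and weights and keeping the maxima.
3. Add the rules assigned to $t$ one at a time, trying the at most $(2N+1)^4$ assignments to their variables that satisfy (4).

At the root, check the remaining constraints. The total time is $N^{O(\tau^2)}$. Backtracking gives optimal rule counts. The proof of Proposition 1 turns them into a scaffold and a pairing in polynomial time. $\square$

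### 4.2 Dependence on the width

**Proposition 4.** *With unary multiplicities, NPSP parameterised by the pathwidth of the link graph is W[$i$]-hard for every $i\ge1$. In particular, it has no algorithm with running time $F(\tau)N^{O(1)}$, for computable $F$, unless FPT = W[1].*

*Proof.* Directed Integer 2-Commodity Flow with unary capacities, parameterised by pathwidth, is W[$i$]-hard for every $i$ [3, Theorem 1.1 and Lemma 2.3]. By flow decomposition, it asks for $d$ directed paths that jointly respect the arc capacities, where $d$ is the total demand. The $j$-th path runs from $\alpha_j$ to $\beta_j$, and there are at most four distinct terminals. We may assume that capacities are positive and that $d$ lies between $1$ and their sum.

Make each vertex a contig of multiplicity $d$. Make each arc $e=(u,v)$ a contig whose multiplicity is its capacity, with links $u\to e\to v$. Let $N_0$ be the total multiplicity of these *network contigs*, and put $K=N_0+d$.

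Add contigs $h_1,\dots,h_{d-1}$ of multiplicity one, and set $h_0=h_d=s$. For each $j$, add a path $R_j=r_{j,1}\cdots r_{j,K}$ of new contigs of multiplicity two, with the links
$$h_{j-1}\to r_{j,1},\qquad r_{j,K}\to\alpha_j,\qquad \beta_j\to\bar r_{j,K},\qquad \bar r_{j,1}\to h_j .$$
The added contigs form at most one cycle with pendant paths, and they meet the subdivided network only at its terminals. Putting the terminals in every bag shows that the pathwidth grows by at most a constant.

Paths $P_1,\dots,P_d$ that solve the flow instance give the scaffold
$$s\,R_1P_1\overline{R_1}\,h_1\,R_2P_2\overline{R_2}\,h_2\cdots R_dP_d\overline{R_d}\,s, \tag{5}$$
of score at least $d(2K-1)$.

Conversely, consider a solution of score at least $d(2K-1)$. Every $R_j$ contributes a pair to it, since otherwise the score is at most $2(d-1)K+N_0<d(2K-1)$. A path $R_j$ can only be traversed in full, so $R_j$ and $\overline{R_j}$ each occur exactly once.

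We prove by induction on $j$ that the scaffold has the shape (5). Suppose it does up to $h_{j-1}$, which must be followed by $R_j$. If $\overline{R_j}$ occurred earlier, it would lie inside some $P_i$ with $i<j$. The chosen pairs of $R_i$ and $R_j$ would then cross. So $\overline{R_j}$ occurs later, and it is followed by $h_j$ because $\bar h_{j-1}$ is unavailable.

All copies of the added contigs are now accounted for, so each $P_j$ contains only network contigs. It is therefore a walk from $\alpha_j$ to $\beta_j$, or the reverse of one. The multiplicities enforce the capacities, and removing cycles gives the required paths. $\square$

## 5 Conclusion

On classes of link graphs closed under topological minors, and with unary multiplicities, Nested Pairs Scaffolding has only two behaviours. With bounded treewidth it can be solved exactly in polynomial time. With unbounded treewidth it is NP-hard to tell an instance without any inverted pair from one in which almost every contig copy lies in an inverted repeat.

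The formulation of Section 2.2 has $O(\tau^3n)$ variables and constraints, whereas that of [6] has $O(N^2)$. We have not evaluated it experimentally. Two theoretical questions remain: whether the exponent $O(\tau^2)$ can be lowered, and whether bounded treewidth still gives polynomial time when multiplicities are written in binary.
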